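# Half-Scan Attenuated Radon Transform in Weighted L² Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The attenuated Radon transform $R_a$ with non-uniform attenuation is inverted from 180° of views, with no smallness condition on $a$. We construct an explicit operator $B$ such that $I-BR_a$ is a strict contraction in a Gaussian-weighted $L^2$ space. The attenuation may be complex and may have jumps. The half circle may be replaced by any measurable set that contains one of every two opposite directions. For every bounded real $a$, we prove a coerciveness inequality with constant $\exp(C(1+\|a\|_\infty^2))$, uniformly over all such sets. For the half circle and Lipschitz $a$, the exponent is linear in the Lipschitz norm, which is the optimal order.

## I. Preliminaries and imaging background

The attenuated Radon transform models single photon emission computed tomography (SPECT). Its inversion from 360° of views is well understood [2, 5, 9, 11]. This paper concerns half scans, in which each line is observed from one end only.

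Let $\Omega$ be the unit disc of $R^2$. The source $f\in L^2(\Omega)$ is extended by zero. The attenuation $a$ is known and bounded, and it vanishes for $|x|>2$. Denote by $\mathbb D$ and $\mathbb T$ the unit disc and circle of the complex plane. We identify $\lambda=e^{i\varphi}\in\mathbb T$ with $\theta=(\cos\varphi,\sin\varphi)$ and put $\theta^\perp=(-\sin\varphi,\cos\varphi)$. Define

$$Da(x,\lambda)=\int_0^\infty a(x+t\theta)\,dt,\qquad R_af(\lambda,s)=\int_{-\infty}^{\infty}f(s\theta^\perp+t\theta)\,e^{-Da(s\theta^\perp+t\theta,\lambda)}\,dt. \tag{1.1}$$

The direction vector extends to $\lambda\ne0$ as $\theta(\lambda)=\big(\frac{\lambda+\lambda^{-1}}2,\frac{\lambda-\lambda^{-1}}{2i}\big)$. For $\zeta=\xi+i\eta\in\mathbb C^2$ and $\zeta_\pm=\zeta_1\pm i\zeta_2$, we have

$$\theta(\lambda)\cdot\zeta=\tfrac12(\lambda\zeta_-+\lambda^{-1}\zeta_+),\qquad |\zeta_+|^2+|\zeta_-|^2=2|\zeta|^2. \tag{1.2}$$

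We write $\hat f(\zeta)=\int e^{-i\zeta\cdot x}f(x)\,dx$ and $\|f\|_{H^{-1/2}}^2=\int|\hat f(\xi)|^2(1+|\xi|)^{-1}d\xi$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

The data are given on $S\times R^1$, where $S\subset\mathbb T$ is measurable, and $\|\cdot\|_S$ is the norm of $L^2(S\times R^1)$. We call $S$ *complete* if $S\cup(-S)$ has full measure. The main example is the half circle $0<\varphi<\pi$. Define

$$\Phi(\lambda)=\frac1{2\pi}\int_S\frac{e^{i\varphi}+\lambda}{e^{i\varphi}-\lambda}\,d\varphi,\qquad \omega=\operatorname{Re}\Phi .$$

Then $\omega$ is the harmonic measure of $S$. Its nontangential boundary values are $1_S$ almost everywhere, and completeness gives

$$\omega(\lambda)+\omega(-\lambda)\ge1,\qquad\lambda\in\mathbb D. \tag{1.3}$$

We need one known fact. Let $Hg(s)=\frac1\pi\,\mathrm{p.v.}\!\int g(t)(s-t)^{-1}dt$. Denote by $(D\phi)_n(x)$ the Fourier coefficients of $D\phi(x,\cdot)$, and put

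$$G_\lambda\phi(x)=-2\sum_{n>0\text{ odd}}(D\phi)_n(x)\,\lambda^n. \tag{1.4}$$

**Lemma 1**. *If $\phi\in C_0^\infty(R^2)$, then $\theta(\lambda)\cdot\nabla G_\lambda\phi=\phi$ for $0<|\lambda|\le1$, and for $\lambda\in\mathbb T$,*

$$G_\lambda\phi(x)=-D\phi(x,\lambda)+\tfrac12[(I-iH)R_0\phi](\lambda,x\cdot\theta^\perp). \tag{1.5}$$

**Proof**. By [5, 9], the right side of (1.5) has no negative Fourier modes. It is odd in $\lambda$, and for real $\phi$ its real part is the odd part of $-D\phi$. These properties identify it with (1.4). The differential equation follows from (1.5) on $\mathbb T$, and by analyticity inside. □

The integrating factor used throughout is built from

$$h(x,\lambda)=G_\lambda a(x),\qquad \gamma=\tfrac12(I-iH)R_0a .$$

By approximation in $L^2$, (1.5) holds almost everywhere for $\phi=a$. Hence

$$R_0\big(e^{h(\cdot,\lambda)}f\big)(\lambda,s)=e^{\gamma(\lambda,s)}R_af(\lambda,s). \tag{1.6}$$

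We now recall what is known about half scans. For constant attenuation $\mu$, Noo and Wagner [10] gave a convergent series, and Pan, Kao and Metz [12] studied unions of arcs. Rullgård [13] reduced the problem to the cosh-weighted finite Hilbert transform, which Bertola, Katsevich and Tovbis [4] inverted in closed form. You [15] showed that in weighted $L^2$ spaces this transform is solved by a contraction of ratio $\tanh^2\mu$. This yields, for every real $\mu$, a convergent iteration and the coerciveness constant $1-\tanh^2\mu$.

For general $a$ there is no such reduction to one dimension. Novikov [11] proved uniqueness from any open set of views, and Rullgård [14] proved half-scan stability for sufficiently regular $a$. Bal [3] gave an iterative inversion under a smallness condition on $\nabla a$. The inversion problem for general $a$ is described as open in [16], where an approach through Novikov's formula is proposed. To our knowledge, the smallness condition has not been removed, and no bound for the stability constant in terms of a general $a$ is available.

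This paper obtains both conclusions of [15], contraction and coerciveness, for non-uniform attenuation. Section II introduces the weighted spaces. Section III constructs the iteration (Theorem 1). Section IV proves coerciveness for all bounded real attenuations (Theorem 2). It also shows that completeness of $S$ is necessary and that the linear exponent is optimal (Theorem 3).

## II. Plancherel Equalities with Gaussian Weights

Fix $\tau\ge1$ and $b\in R^2$. For $\zeta=\xi+i\eta$ we always write

$$y=\frac\eta\tau-b,\qquad\langle\zeta\rangle=\sqrt\tau+|\zeta|.$$

Define a weight on $R^2$ and a measure on $\mathbb C^2$ by

$$W(x)=e^{\tau|x|^2+2\tau b\cdot x},\qquad dm(\zeta)=\frac{e^{-\tau|y|^2}}{(2\pi)^2\,\pi\tau}\,d\xi\,d\eta, \tag{2.1}$$

and let $\|f\|_W^2=\int|f|^2W\,dx$. The next lemma is a form of the Plancherel equality for the Bargmann transform [6]. It says that $\hat f(\zeta)$ depends mainly on $f$ near the point $y$.

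**Lemma 2**. *Let $f\in L^2(R^2)$ have compact support. Let $k(x,y)$ be bounded and measurable, with values in a separable Hilbert space. Then*

$$\int\Big\|\int e^{-i\zeta\cdot x}k(x,y)f(x)\,dx\Big\|^2dm=\int|f(x)|^2W(x)\Big[\frac\tau\pi\int\|k(x,y)\|^2e^{-\tau|x-y|^2}dy\Big]dx. \tag{2.2}$$

**Proof**. Apply the Plancherel theorem in $\xi$ for fixed $\eta$. Then use $d\eta=\tau^2dy$ and $e^{2\eta\cdot x-\tau|y|^2}=W(x)e^{-\tau|x-y|^2}$. □

Taking $k=1$ shows that $f\mapsto\hat f$ is an isometry. Its adjoint gives the following.

**Corollary 1**. *The operator*

$$\mathcal SV(x)=\frac1{W(x)}\int e^{i\bar\zeta\cdot x}V(\zeta)\,dm(\zeta),\qquad x\in\Omega, \tag{2.3}$$

*understood weakly, satisfies $\|\mathcal SV\|_W\le\|V\|_{L^2(m)}$ and $\mathcal S\hat f=f$ for $f\in L^2(\Omega)$.*

Call $X\subset\mathbb C^2$ *$\varepsilon$-thin* if its intersection with every ball of radius $\sqrt\tau$ has volume at most $\varepsilon\tau^2$. The next lemma is an elementary case of the theory of dominating sets in Fock spaces [8].

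**Lemma 3**. *There is an absolute $\varepsilon_0>0$ with the following property. If $X$ is $\varepsilon_0$-thin, $V\in L^2(m)$ is entire and $l\in\{0,1\}$, then*

$$\int|V|^2\langle\zeta\rangle^{-l}dm\le2\int_{\mathbb C^2\setminus X}|V|^2\langle\zeta\rangle^{-l}dm. \tag{2.4}$$

**Proof**. On a ball of radius $\sqrt\tau$, the function $\tau|y|^2$ differs by at most $1$ from an affine function of $\eta$. The exponential of an affine function is the squared modulus of an entire function. Also $\langle\zeta\rangle$ varies by a bounded factor on the ball. By subharmonicity, the density of $|V|^2\langle\zeta\rangle^{-l}dm$ at the centre is at most $C$ times its average over the ball. Integrating over centres in $X$ shows that $X$ carries at most the fraction $C\varepsilon_0$ of the total mass. □

## III. Iterative Inversion in Weighted L² Spaces

In this section $b=0$, $S$ is complete, and $a$ may be complex. We call $a$ *admissible* if

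$$\sup_{|x|\le2}\|Da(x,\cdot)\|_{H^{r_0}(\mathbb T)}<\infty\quad\text{for some }r_0>\tfrac12. \tag{3.1}$$

Hölder continuous attenuations with exponent above $1/2$ are admissible. So are finite sums $\sum a_j1_{K_j}$, where the $a_j$ are Lipschitz and the $K_j$ are $C^2$ convex bodies of positive curvature, such as the usual phantoms made of ellipses. To see this, consider the increment of $Da(x,\cdot)$ under a rotation by $t$. It is $O(|t|^{1/2})$ uniformly, since a line meets the $4|t|$-neighbourhood of $\partial K_j$ in length $O(|t|^{1/2})$. It is $O(|t|)$ in $L^1(\mathbb T)$, since $a$ has bounded variation. Thus it is $O(|t|^{3/4})$ in $L^2(\mathbb T)$, and (3.1) holds for $r_0<3/4$.

Fix $r\in(1/2,r_0)$. Let $\mathcal A$ be the Hilbert space of holomorphic functions in $\mathbb D$ with boundary values in $H^r(\mathbb T)$. Since $r>1/2$, its norm can be scaled so that $\sup|u|\le\|u\|_{\mathcal A}$ and $\|uv\|_{\mathcal A}\le\|u\|_{\mathcal A}\|v\|_{\mathcal A}$.

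**Lemma 4**. *If $a$ is admissible, then $x\mapsto h(x)=h(x,\cdot)$ is continuous from $\{|x|\le2\}$ to $\mathcal A$.*

**Proof**. In polar coordinates,

$$\|Da(x,\cdot)-Da(x',\cdot)\|_{L^1(\mathbb T)}\le\int\frac{|a(x+z)-a(x'+z)|}{|z|}\,dz\le C\|a(x+\cdot)-a(x'+\cdot)\|_{L^3}.$$

Since $Da$ is bounded, it is continuous into $L^2(\mathbb T)$. Interpolation with (3.1) gives continuity into $H^r(\mathbb T)$. Now use (1.4). □

Define

$$A=\sup_{|x|\le2,\ \pm}\|e^{\pm h(x)}\|_{\mathcal A},\qquad \rho(\tau)^2=\sup_{x\in\Omega}\frac\tau\pi\int_{|y|\le2}\|e^{h(x)-h(y)}-1\|_{\mathcal A}^2\,e^{-\tau|x-y|^2}dy, \tag{3.2}$$

taking in each case the larger of the values for $a$ and $\bar a$. By Lemma 4, $A<\infty$ and $\rho(\tau)\to0$ as $\tau\to\infty$.

A tilde marks objects formed with $\bar a$ in place of $a$. For data $g$ on $S\times[-1,1]$, let

$$\|g\|_Y^2=\|e^\gamma g\|_{1/2}^2+\|e^{\tilde\gamma}\bar g\|_{1/2}^2,\qquad\|p\|_{1/2}^2=\frac1{(2\pi)^2}\int_S\int_{-\infty}^\infty|\sigma|\,|\hat p(e^{i\varphi},\sigma)|^2d\sigma\,d\varphi,$$

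where $\hat p$ is the Fourier transform in $s$.

The first step of the inversion continues the corrected data $p=e^\gamma g$ to complex frequencies. For $\eta\ne0$, put $n=\eta/|\eta|$ and $n'=(n_2,-n_1)$, and write

$$\zeta=wn+\beta n',\qquad w=\xi\cdot n+i|\eta|,\qquad\beta=\xi\cdot n'.$$

Let $Z=\{\zeta:\beta>0\}$. By (1.2), the equation $\theta(\lambda)\cdot\zeta=0$ reads

$$\lambda^2=-(n_1+in_2)^2\,\frac{w-i\beta}{w+i\beta}. \tag{3.3}$$

For $\zeta\in Z$ both roots lie in $\mathbb D$. Let $\lambda(\zeta)$ be the root with the larger value of $\omega$, with ties broken measurably. By (1.3), $\omega(\lambda(\zeta))\ge1/2$. For $N>0$ and $\lambda=\lambda(\zeta)$, define

$$Eg(\zeta)=\frac1{4\pi i}\int_{-\infty}^\infty\ \sum_{\kappa\in S,\ \theta(\kappa)\cdot\xi_t=0}\Big(1+\frac\lambda\kappa\Big)e^{i(t-w)+N(\Phi(\kappa)-\Phi(\lambda))}\,\hat p\big(\kappa,\xi_t\cdot\theta^\perp(\kappa)\big)\frac{dt}{t-w}, \tag{3.4}$$

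where $\xi_t=tn+\beta n'$. The sum has one or two terms and contains only measured views. The factor $e^{N\Phi}$ is the quenching function of Carleman, Goluzin and Krylov [1]. We compare $Eg$ with

$$F(\zeta,\lambda)=\int e^{-i\zeta\cdot x+h(x,\lambda)}f(x)\,dx .$$

**Lemma 5**. *We have $\|R_af\|_Y\le2A\|f\|_{L^2}$. For every $\eta\neq0$,*

$$\frac1{(2\pi)^2}\int_{\beta>0}|Eg(\zeta)|^2d\xi\le2e^{2|\eta|+N}\|e^\gamma g\|_{1/2}^2, \tag{3.5}$$

$$\frac1{(2\pi)^2}\int_{\beta>0}|F(\zeta,\lambda(\zeta))-ER_af(\zeta)|^2d\xi\le4A^2e^{2|\eta|-N}\|f\|_{L^2}^2. \tag{3.6}$$

**Proof**. Polar coordinates and the Plancherel theorem give

$$\int\sum_{\kappa\in S,\ \theta(\kappa)\cdot\xi=0}|\hat p(\kappa,\xi\cdot\theta^\perp(\kappa))|^2d\xi=(2\pi)^2\|p\|_{1/2}^2,\qquad\int\|F(\xi,\cdot)\|_{\mathcal A}^2\,d\xi\le(2\pi A)^2\|f\|_{L^2}^2. \tag{3.7}$$

If $g=R_af$, then (1.6) shows that $\hat p(\kappa,\sigma)=F(\sigma\theta^\perp(\kappa),\kappa)$ for almost every $\kappa\in S$. The first assertion follows from (3.7), applied to $(a,f)$ and to $(\bar a,\bar f)$.

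Let $\mathcal Ck(w)=\frac1{2\pi i}\int k(t)(t-w)^{-1}dt$. This operator has norm at most one from $L^2(R^1)$ to $L^2$ of any horizontal line in the upper half plane. Formula (3.4) has the form

$$e^{-iw-N\Phi(\lambda)}\big(\mathcal Ck_0(w)+\lambda\,\mathcal Ck_1(w)\big), \tag{3.8}$$

with $k_l=\frac12\sum_{\kappa\in S}\kappa^{-l}e^{it+N\Phi(\kappa)}\hat p$. The first factor is at most $e^{|\eta|-N/2}$ in modulus, and $|k_l|^2\le\frac12e^{2N}\sum_{\kappa\in S}|\hat p|^2$. Integration in $\operatorname{Re}w$ and $\beta$ proves (3.5).

For (3.6), fix $n$ and $\beta>0$, and let

$$U(w,\lambda)=e^{iw+N\Phi(\lambda)}F(wn+\beta n',\lambda),\qquad U_l(w)=\frac12\sum\lambda^{-l}U(w,\lambda),\quad l=0,1,$$

where the sum is over both roots of (3.3). The functions $U_l$ are single-valued and holomorphic for $\operatorname{Im}w>0$, including at $w=i\beta$. At either root, $U=U_0+\lambda U_1$. Using the Schwarz lemma when $l=1$, we find

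$$|U_l(w)|\le\sup_{\lambda\in\mathbb D}|U(w,\lambda)|\le e^N\|e^{iw}F(wn+\beta n',\cdot)\|_{\mathcal A}.$$

Since $1-n\cdot x\ge0$ on $\Omega$, the right side has bounded $L^2$ norms on horizontal lines. Hence $U_l$ belongs to the Hardy space $H^2$ and equals the Cauchy integral of its boundary values. These values are $\frac12\sum\kappa^{-l}U(t,\kappa)$, summed over the two $\kappa\in\mathbb T$ with $\theta(\kappa)\cdot\xi_t=0$.

The terms with $\kappa\in S$ produce $ER_af$. Thus $F-ER_af$ has the form (3.8) with $k_l=\frac12\sum_{\kappa\notin S}\kappa^{-l}U(t,\kappa)$. Off $S$ we have $|e^{N\Phi}|=1$, so $|k_l|\le\|F(\xi_t,\cdot)\|_{\mathcal A}$. Now (3.7) gives (3.6). □

The second step divides by the value of $e^h$ at the point $y$. Take $N=6\tau$ and define

$$Vg(\zeta)=\begin{cases}e^{-h(y,\lambda(\zeta))}Eg(\zeta),&\zeta\in Z,\ |y|\le2,\\0,&\zeta\in Z,\ |y|>2.\end{cases} \tag{3.9}$$

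The reflection $\zeta\mapsto-\bar\zeta$ preserves $m$ and exchanges $Z$ with its complement, up to a null set. On the complement, put $Vg(\zeta)=\overline{\tilde V\bar g(-\bar\zeta)}$. Finally, let

$$Bg=\mathcal S(Vg). \tag{3.10}$$

**Theorem 1**. *Let $S$ be complete and $a$ admissible. For every $\tau\ge1$ and $f\in L^2(\Omega)$,*

$$\|f-BR_af\|_W\le q\|f\|_W,\qquad q=\sqrt2\,\big(\rho(\tau)+e^{-\tau/2}+2A^2e^{-\tau}\big). \tag{3.11}$$

*The number $q$ does not depend on $S$ and tends to zero as $\tau\to\infty$. Fix $\tau$ with $q<1$, and for $\|g\|_Y<\infty$ define*

$$f^{(0)}=Bg,\qquad f^{(k+1)}=f^{(k)}+B\big(g-R_af^{(k)}\big). \tag{3.12}$$

*Then*

$$\|f^{(k)}-f\|_{L^2}\le e^{\tau/2}q^{k+1}\|f\|_{L^2}+\frac{\sqrt2\,Ae^{5\tau}}{1-q}\,\|g-R_af\|_Y. \tag{3.13}$$

*In particular, $f=\sum_{k\ge0}(I-BR_a)^kBg$ when $g=R_af$ on $S\times R^1$.*

**Proof**. We estimate $VR_af-\hat f$ in $L^2(Z,m)$. By Lemma 2 with $k=1_{\{|y|>2\}}$, the region $|y|>2$ contributes at most $e^{-\tau/2}\|f\|_W$. For $|y|\le2$ and $\lambda=\lambda(\zeta)$,

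$$VR_af-\hat f=e^{-h(y,\lambda)}(ER_af-F)+\int e^{-i\zeta\cdot x}\big(e^{h(x,\lambda)-h(y,\lambda)}-1\big)f(x)\,dx. \tag{3.14}$$

Here $|\eta|\le2\tau$. By (3.6) and $W\ge1$, the first term has norm at most $2A^2e^{-\tau}\|f\|_W$.

The second term is the value at $\lambda(\zeta)$ of an element of $\mathcal A$, so it is bounded by the $\mathcal A$-norm of that element. By Lemma 2 with $k=(e^{h(x)-h(y)}-1)1_{\{|y|\le2\}}$, its norm is at most $\rho(\tau)\|f\|_W$.

Since $\overline{R_af}=R_{\bar a}\bar f$ and $\hat f(\zeta)=\overline{\hat{\bar f}(-\bar\zeta)}$, the same bounds hold on the complement of $Z$. Corollary 1 gives (3.11).

From (3.5) we also obtain $\|Bg\|_W\le\sqrt2Ae^{5\tau}\|g\|_Y$. With $f^{(-1)}=0$, the sequence satisfies

$$f^{(k+1)}-f=(I-BR_a)(f^{(k)}-f)+B(g-R_af).$$

Induction and $1\le W\le e^\tau$ on $\Omega$ give (3.13). □

**Remark 1**. For the half circle $0<\varphi<\pi$, the point $\lambda(\zeta)$ is the root in the upper half plane, and $\Phi(\lambda)=\frac12+\frac1{\pi i}\log\frac{1+\lambda}{1-\lambda}$. The views in (3.4) are thus weighted by $e^N(\tan\frac\varphi2)^{iN/\pi}$.

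**Remark 2**. If $a\in C^2$, take $r=1$. Then $\|h(x)-h(y)\|_{\mathcal A}\le C\|a\|_{C^2}|x-y|$ and $A\le Ce^{C\|a\|_{C^2}}$, so $\tau=C(1+\|a\|_{C^2}^2)$ gives $q\le1/2$. In this case $\gamma$ is Lipschitz in $s$, and $\|\cdot\|_Y$ is equivalent to the usual norm of $L^2(S;H^{1/2})$.

## IV. Coerciveness for Bounded Attenuation

We now drop (3.1) and assume that $a$ is real.

**Theorem 2**. *Let $S$ be complete, and let $a$ be real, bounded and measurable.*

*(i) For all $f\in L^2(\Omega)$,*

$$\|f\|_{H^{-1/2}}\le e^{C(1+\|a\|_\infty^2)}\|R_af\|_S. \tag{4.1}$$

*(ii) Suppose also that $S$ contains an arc of length $\delta$. Let $a=a_1+a_2$, where both terms are real and vanish for $|x|>2$, and $a_1$ is Lipschitz on $R^2$. Put $L=\|a_1\|_\infty+\|\nabla a_1\|_\infty$ and $M=\|a_2\|_\infty$. Then, with $C_\delta$ depending only on $\delta$,*

$$\|f\|_{H^{-1/2}}\le e^{C_\delta(1+L+M^2)}\|R_af\|_S. \tag{4.2}$$

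The proof needs three lemmas. The first shows that the two norms in (4.1) are the right ones to compare. Fix $\chi\in C_0^\infty(\{|x|<2\})$ with $\chi=1$ near $\bar\Omega$.

**Lemma 6**. *If $a$ is bounded and vanishes for $|x|>3$, then for every measurable $S\subset\mathbb T$,*

$$\|R_af\|_S^2\le Ce^{C\|a\|_\infty}\int_S\int\frac{|\hat f(\xi)|^2}{(1+|\theta\cdot\xi|)^2}\,d\xi\,d\varphi\le Ce^{C\|a\|_\infty}\|f\|_{H^{-1/2}}^2. \tag{4.3}$$

**Proof**. The function $u_0(x)=\int_0^3f(x-t\theta)\,dt$ satisfies $\theta\cdot\nabla u_0=f$ for $|x|<2$. Integration by parts along a line gives

$$R_af=-\int(\theta\cdot\nabla\chi+a\chi)\,e^{-Da}u_0\,dt.$$

Since $|\hat u_0(\xi)|\le C|\hat f(\xi)|/(1+|\theta\cdot\xi|)$, the first inequality follows. Integration in $\varphi$ gives the second. □

Next we define a measure on $\bar{\mathbb D}$ that is carried by the region where $\omega$ is not small. With $d^2\lambda$ denoting area, let

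$$d\nu=1_S\,d\varphi+1_{\{\omega>1/8\}}\big(1+(1-|\lambda|)|\nabla\omega|^2\big)\,d^2\lambda. \tag{4.4}$$

For a harmonic function with $0\le\omega\le1$, the measure $(1-|\lambda|)|\nabla\omega|^2d^2\lambda$ is a Carleson measure with an absolute constant [7, Chapter VI]. Carleson's embedding theorem [7, Chapter II], applied to each coordinate, therefore gives

$$\int\|U\|^2d\nu\le C\int_{\mathbb T}\|U\|^2d\varphi \tag{4.5}$$

for bounded holomorphic $U$ with values in a separable Hilbert space. Since also $|\nabla\omega|\le C/(1-|\lambda|)$, every disc of radius $t$ has $\nu$-measure at most $Ct$, and $\nu$ has bounded density on $|\lambda|\le1/2$.

The use of Green's formula in the next proof is modelled on Wolff's proof of the corona theorem [7, Chapter VIII].

**Lemma 7**. *Let $K$ be holomorphic in $\mathbb D$ and continuous on $\bar{\mathbb D}$. If $\omega(\lambda_0)\ge1/3$, then*

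$$(1-|\lambda_0|)\,|K(\lambda_0)|^2\le C\int|K|^2d\nu. \tag{4.6}$$

**Proof**. Put $d=1-|\lambda_0|$, and let $\Delta_0$ be the disc of radius $d/7$ about $\lambda_0$. Harnack's inequality gives $\omega\ge1/4$ on $\Delta_0$, and subharmonicity gives

$$|K(\lambda_0)|^2\le Cd^{-2}\int_{\Delta_0}|K|^2d^2\lambda. \tag{4.7}$$

This proves (4.6) if $d\ge1/4$. Otherwise $\Delta_0\subset\{|\lambda|>1/2\}$.

Choose a smooth $\psi$ with values in $[0,1]$ that vanishes below $1/8$ and equals $1$ above $1/4$. Let $Q=\psi(\omega)^2|K|^2$. Then

$$\Delta Q\ge(\psi^2)''|\nabla\omega|^2|K|^2-8|\psi\psi'||\nabla\omega||K||K'|+4\psi^2|K'|^2\ge-C\,1_{\{\omega>1/8\}}|\nabla\omega|^2|K|^2.$$

For $1/2\le t<t'<1$, Green's formula reads

$$\int Q(te^{i\varphi})\,d\varphi=\int Q(t'e^{i\varphi})\,d\varphi-\int_{|\lambda|<t'}\log\frac{t'}{\max(t,|\lambda|)}\,\Delta Q\,d^2\lambda.$$

The logarithm lies between $0$ and $2(1-|\lambda|)$. As $t'\to1$, the first term on the right tends to $\int_S|K|^2d\varphi$. Hence $\int Q(te^{i\varphi})\,d\varphi\le C\int|K|^2d\nu$. Now $Q=|K|^2$ on $\Delta_0$, and the radii of circles meeting $\Delta_0$ fill an interval of length $2d/7$. So (4.7) gives (4.6). □

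We prove both parts of Theorem 2 together. In case (i), set $a_1=0$, $a_2=a$ and $b=0$. In case (ii), let $\lambda_*$ be the midpoint of the arc, and choose $b\perp\theta(\lambda_*)$ with $|b|=C_1/\delta\ge100$. In both cases let

$$\tau=C_2(1+L+M^2).$$

Here $C_1$ and $C_2$ are large absolute constants, and the constants $C,c$ below do not depend on them.

It suffices to treat smooth $a_1,a_2$ supported in $|x|\le3$. Indeed, mollification preserves the bounds $L$ and $M$, and the corresponding transforms of $f$ converge in $L^2$ by dominated convergence.

Put $\alpha=a_1(y)$ and consider

$$P(\zeta,\lambda)=i\theta(\lambda)\cdot\zeta+\alpha=\frac i{2\lambda}\big(\zeta_-\lambda^2-2i\alpha\lambda+\zeta_+\big). \tag{4.8}$$

Its roots satisfy $\lambda_1\lambda_2=\zeta_+/\zeta_-$ and $\lambda_1+\lambda_2=2i\alpha/\zeta_-$. If $\alpha\ne0$, we are in case (ii) and $|y|\le3$, so $|\zeta|\ge\tau|b|/2$. Therefore

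$$\alpha=0\qquad\text{or}\qquad\frac{|\alpha|}{|\zeta|}\le\frac1{|b|}\le\frac1{100}. \tag{4.9}$$

**Lemma 8**. *Let $0<\varepsilon\le1$ and $X_\varepsilon=\{\zeta:\min_{\kappa\in\mathbb T}|P(\zeta,\kappa)|\le\varepsilon\sqrt\tau\}$.*

*(a) For $0<|\lambda|\le1$, the set $\{\zeta:|P(\zeta,\lambda)|\le2\varepsilon\sqrt\tau\}$ is $C\varepsilon^2$-thin.*

*(b) For every $\zeta$, $\displaystyle\int\frac{d\nu(\lambda)}{\tau+|P(\zeta,\lambda)|^2}\le\frac C{\sqrt\tau\,\langle\zeta\rangle}$.*

*(c) The set $X_\varepsilon$ is $C\varepsilon$-thin.*

*(d) If $\zeta\notin X_\varepsilon$ and $\zeta_+\zeta_-\ne0$, then $P(\zeta,\cdot)$ or $P(-\bar\zeta,\cdot)$ has a root $\lambda_0\in\mathbb D\setminus\{0\}$ with*

$$\omega(\lambda_0)\ge\tfrac13,\qquad1-|\lambda_0|\ge c\,\varepsilon\sqrt\tau/\langle\zeta\rangle. \tag{4.10}$$

**Proof**. (a) We have $|\theta(\lambda)|\ge1$, while $\alpha$ has Lipschitz constant at most $L/\tau\le1/2$ in $\zeta$. On a complex line parallel to $\overline{\theta(\lambda)}$, it follows that $|P(\zeta,\lambda)-P(\zeta',\lambda)|\ge|\zeta-\zeta'|/2$. The set thus meets each such line in a set of diameter at most $8\varepsilon\sqrt\tau$. Fubini's theorem gives (a).

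(b) Let $\nu'$ be the sum of $\nu$ and arc length on $\mathbb T$. We claim that

$$\nu'\{\lambda:|P(\zeta,\lambda)|\le t\}\le Ct/|\zeta|. \tag{4.11}$$

We may assume $t<|\zeta|/8$. If $|\zeta_-|<|\zeta|/2$, then $|\zeta_+|\ge|\zeta|$, and the set is empty by (4.8) and (4.9). Otherwise

$$|P|\ge\tfrac14|\zeta||\lambda-\lambda_1||\lambda-\lambda_2|,\qquad|\lambda_1+\lambda_2|\le\tfrac1{25}.$$

For $|\lambda|\ge1/2$, one of the two distances is at least $1/4$, so this part of the set lies in two discs of radius $16t/|\zeta|$. The part with $|\lambda|\le1/2$, where $\nu'$ has bounded density, lies in two discs of radius $2(t/|\zeta|)^{1/2}$. This proves (4.11).

Summing over $t=2^k\sqrt\tau$, $k\ge0$, bounds the integral in (b) by $C/(\sqrt\tau|\zeta|)$. It is also at most $C/\tau$, and (b) follows.

(c) Let $\mathcal B$ be the ball of radius $\sqrt\tau$ about $\zeta^0$. If $\zeta\in X_\varepsilon\cap\mathcal B$, then $|P(\zeta,\kappa)|\le2\varepsilon\sqrt\tau$ on an arc of length $\varepsilon\sqrt\tau/\langle\zeta^0\rangle$, because $|\partial_\varphi P|\le|\zeta|\le\langle\zeta^0\rangle$.

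For fixed $\kappa$, the points of $\mathcal B$ satisfying this inequality have volume at most $C\varepsilon^2\tau^2$ by (a). There are no such points unless $|P(\zeta^0,\kappa)|\le4\sqrt\tau$. By (4.11), this restricts $\kappa$ to a set of length at most $C\sqrt\tau/\langle\zeta^0\rangle$. Fubini's theorem gives $\operatorname{vol}(X_\varepsilon\cap\mathcal B)\le C\varepsilon\tau^2$.

(d) We have $P(-\bar\zeta,1/\bar\lambda)=\overline{P(\zeta,\lambda)}$, so $X_\varepsilon$ is invariant under $\zeta\mapsto-\bar\zeta$. If $\lambda_0$ is a root with $1/2\le|\lambda_0|\le1$, then

$$\big|P(\zeta,\lambda_0/|\lambda_0|)\big|\le C|\zeta|(1-|\lambda_0|). \tag{4.12}$$

Hence every root in $\bar{\mathbb D}$ satisfies the second inequality of (4.10). It remains to find one with $\omega\ge1/3$.

The reflection exchanges $|\zeta_+|$ and $|\zeta_-|$, so we may assume $|\zeta_+|\le|\zeta_-|$. We may then label the roots so that $|\lambda_1|<1$, and we have $|\lambda_1+\lambda_2|\le2|\alpha|/|\zeta|$.

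Suppose first that $1-|\lambda_1|\ge6|\alpha|/|\zeta|$. Then $\lambda_2\in\mathbb D$, and Harnack's inequality gives $\omega(\lambda_2)\ge\frac12\omega(-\lambda_1)$. By (1.3), $\omega(\lambda_1)+2\omega(\lambda_2)\ge1$, so one root has $\omega\ge1/3$.

Suppose next that $1-|\lambda_1|<6|\alpha|/|\zeta|$. Then $\alpha\ne0$, so we are in case (ii) and $|y|\le3$. Put $\kappa=\lambda_1/|\lambda_1|$. Since $\operatorname{Re}P(\zeta,\kappa)=\alpha-\theta(\kappa)\cdot\eta$, (4.12) gives $|\theta(\kappa)\cdot\eta|\le CL\le\tau$. Hence $|\theta(\kappa)\cdot b|\le4$, and $\kappa$ is within $C/|b|$ of $\lambda_*$ or $-\lambda_*$.

By (4.9), one of the two roots is then within $C/|b|$ of $\lambda_*$. If it lies outside $\bar{\mathbb D}$, replace it by its reflection in $\mathbb T$, which is a root for $-\bar\zeta$. At the resulting point of $\mathbb D$, the Poisson formula gives $1-\omega\le C/(\delta|b|)=C/C_1$. A large $C_1$ completes the proof. □

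**Proof of Theorem 2**. Since $R_a$ commutes with conjugation, and by density, we may take $f\in C_0^\infty(\Omega)$ real. Fix an absolute $\varepsilon$ so that the sets in Lemma 8(a) and (c) are $\varepsilon_0$-thin. Write $[f]^2=\int|\hat f|^2\langle\zeta\rangle^{-1}dm$.

*Step 1: the transport equation.* Following [11], let $u=e^{-h}G_\lambda(e^hf)$. Put

$$v=\chi u,\qquad j=(\theta(\lambda)\cdot\nabla\chi)\,u.$$

Both functions are smooth on $R^2\times\bar{\mathbb D}$ and holomorphic in $\lambda$, because $u=0$ at $\lambda=0$. By Lemma 1, $(\theta(\lambda)\cdot\nabla+a)v=f+j$. Taking Fourier transforms, we obtain

$$P(\zeta,\lambda)\hat v(\zeta,\lambda)=\hat f(\zeta)-K(\zeta,\lambda),\qquad K=\int e^{-i\zeta\cdot x}\big[(a(x)-a_1(y))v-j\big]dx. \tag{4.13}$$

We have $|a(x)-a_1(y)|\le M+L|x-y|$ and $M^2+L^2/\tau\le\tau/C_2$. For each $\lambda$, Lemma 2 therefore gives

$$\int|K|^2dm\le\frac{C\tau}{C_2}\|v\|_W^2+2\|j\|_W^2. \tag{4.14}$$

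Let $J=\int\|j\|_W^2\,d\nu$.

*Step 2: an estimate of Carleman type for $v$.* By Lemma 3, Lemma 8(a) and (4.13),

$$\|v\|_W^2\le2\int_{|P|>\varepsilon\sqrt\tau}|\hat v|^2dm\le C\int\frac{|\hat f|^2}{\tau+|P|^2}\,dm+\frac C\tau\int|K|^2dm.$$

Insert (4.14). For large $C_2$, the term with $v$ is absorbed by the left side. Integration against $\nu$ and Lemma 8(b) give

$$\int\|v\|_W^2\,d\nu\le C\tau^{-1/2}[f]^2+C\tau^{-1}J. \tag{4.15}$$

*Step 3: an estimate for $f$.* Let $\Gamma$ be the set of $\zeta$ for which $P(\zeta,\cdot)$ has a root satisfying (4.10). Since $|\hat f(-\bar\zeta)|=|\hat f(\zeta)|$, Lemma 3 and Lemma 8(c), (d) imply

$$[f]^2\le4\int_\Gamma|\hat f|^2\langle\zeta\rangle^{-1}dm.$$

At such a root, (4.13) gives $\hat f(\zeta)=K(\zeta,\lambda_0)$. Lemma 7 then yields

$$|\hat f(\zeta)|^2\langle\zeta\rangle^{-1}\le C\tau^{-1/2}\int|K(\zeta,\lambda)|^2d\nu(\lambda).$$

Integrating over $\Gamma$ and using (4.14) and (4.15), we find $[f]^2\le(C/C_2)[f]^2+CJ$. For large $C_2$ this gives

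$$[f]^2\le CJ. \tag{4.16}$$

*Step 4: the data control $J$.* From now on, $C'$ denotes a constant depending only on $|b|$. Let $\lambda\in\mathbb T$. The function $j$ is supported in $1<|x|<2$. A ray starting from such a point contains either all or none of the chord of $\Omega$ on its line. By (1.6), $D(e^hf)(x,\lambda)$ is therefore either $0$ or $(e^\gamma R_af)(\lambda,x\cdot\theta^\perp)$.

Since $a$ is real, $|\operatorname{Re}h|$ and $|\operatorname{Re}\gamma|$ are at most $C\|a\|_\infty\le C\tau$ on $\mathbb T$. From (1.5) and the $L^2$ boundedness of $H$, we get

$$\|j(\cdot,\lambda)\|_W\le e^{C'\tau}\|R_af(\lambda,\cdot)\|_{L^2},\qquad\lambda\in\mathbb T.$$

For $N>0$, apply (4.5) to $e^{N\Phi}j$. The factor $|e^{N\Phi}|^2$ is at least $e^{N/4}$ almost everywhere for $\nu$. On $\mathbb T$, it equals $e^{2N}$ on $S$ and $1$ elsewhere. Using Lemma 6 for the missing views, we obtain

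$$J\le e^{C'\tau}\big(e^{2N}\|R_af\|_S^2+e^{-N/4}\|f\|_{H^{-1/2}}^2\big). \tag{4.17}$$

*Step 5: conclusion.* For real $\xi$, the value $|\hat f(\xi)|^2$ is at most the average of $|\hat f|^2$ over the unit ball of $\mathbb C^2$ about $\xi$. On that ball the density of $m$ is at least $e^{-C'\tau}$, and $\langle\zeta\rangle\le2\sqrt\tau(1+|\xi|)$. Hence $\|f\|_{H^{-1/2}}^2\le e^{C'\tau}[f]^2$. Together with (4.16) and (4.17), this gives

$$\|f\|_{H^{-1/2}}^2\le e^{C'\tau}\big(e^{2N}\|R_af\|_S^2+e^{-N/4}\|f\|_{H^{-1/2}}^2\big).$$

Take $N=4C'\tau+4$ and absorb the last term. Since $b=0$ in case (i) and $|b|=C_1/\delta$ in case (ii), this proves (4.1) and (4.2). □

**Theorem 3**. *(i) If $S$ is not complete and $a$ is bounded, no inequality $\|f\|_{H^{-1/2}}\le\Lambda\|R_af\|_S$ holds for all $f\in L^2(\Omega)$.*

*(ii) Let $S$ contain a half circle. Let $a_0\ge0$ be Lipschitz, equal to $1$ on $\Omega$ and zero for $|x|>2$. For $a=\mu a_0$ with $\mu\ge0$, the best constant $\Lambda$ in this inequality satisfies*

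$$c\,e^{\mu/2}\le\Lambda\le e^{C(a_0)(1+\mu)}. \tag{4.18}$$

**Proof**. (i) Let $\theta_0$ be a density point of the complement of $S\cup(-S)$. Take $f_k=\phi\,e^{ik\theta_0^\perp\cdot x}$ with $0\ne\phi\in C_0^\infty(\Omega)$. Then $k\|f_k\|_{H^{-1/2}}^2$ has a positive limit. By (4.3), $k\|R_af_k\|_S^2$ is at most a fixed multiple of

$$\int_S\frac{k\,d\varphi}{(1+k|\theta\cdot\theta_0^\perp|)^2}.$$

This tends to zero, because $S$ has density zero at $\pm\theta_0$.

(ii) The upper bound is (4.2) with $a_2=0$. For the lower bound, fix a nonzero $f$ supported in $|x|\le1/2$. There $Da\ge\mu/2$, so $\|R_af\|_S\le Ce^{-\mu/2}\|f\|_{L^2}$. □

## V. Conclusion and Discussions

We have given an explicit, geometrically convergent inversion of half-scan SPECT data with no restriction on the size or the gradient of the attenuation. For bounded real attenuation, Theorems 2 and 3 show that the inversion is Lipschitz stable exactly when $S$ is complete. In that case, by Lemma 6, $\|R_af\|_S$ is equivalent to $\|f\|_{H^{-1/2}}$ with constants that depend only on $\|a\|_\infty$. Since (4.18) also applies to $S=\mathbb T$, the half-scan and full-scan constants for $\mu a_0$ have the same exponential order. This is the order found in [15] for the one-dimensional problem.

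As in [15], the contraction appears only after a suitable choice of weight. Here the Gaussian weight localizes the problem to discs of radius $\tau^{-1/2}$, on which the attenuation is a small perturbation. The price is that complex frequencies are needed. Each complex frequency is orthogonal to two opposite complex directions, and by (1.3) at least one of them is well controlled by the measured views.

Several limitations remain. The inverse in Theorem 1 is a series, not a closed formula like those of [4, 11]. Its construction requires (3.1), whereas Theorem 2 does not. We do not know whether the square in (4.1) is needed for rough attenuation. Finally, the parameters $\tau$ and $N$ were chosen to simplify the proofs, and we have not tested (3.12) numerically.
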